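# Solving the Assignment Problem by Folding Rows

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Hung and Rom that their relaxation algorithm solves the $n\times n$ assignment problem with real costs in $O(n^3)$ arithmetic operations. The rows competing for a column are replaced by their entrywise minimum, and the column is deleted. One induction on this operation yields both the new assignment and the numbers that certify it. The induction uses no bases, alternating trees or shortest paths, and no outside result is assumed.

RELAXATION solves the assignment problem by letting several rows share a column and then filling the empty columns one at a time. The problem is

$$\text{(AP)}\qquad \text{Min }\sum_i\sum_j c_{ij}x_{ij}$$

subject to

$$\sum_i x_{ij}=1\ \text{ for all } j, \tag{1}$$

$$\sum_j x_{ij}=1\ \text{ for all } i,\qquad x\ge 0, \tag{2}$$

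where $i,j\in\{1,\dots,n\}$ and the costs are real.

Hung and Rom [8] showed that their relaxation algorithm solves AP in $O(n^3)$ operations. Their proof starts from the alternating path bases of Barr, Glover and Klingman [3] and the effect of a degenerate pivot on the dual variables. It then characterizes an optimal basis by shortest paths and appeals to Dijkstra's algorithm [4].

The usual proofs for related algorithms are of two kinds; Akgül [2] surveys the methods. Shortest path proofs [7, 9] need the correctness of Dijkstra's algorithm, an update of the dual variables by distances, and an augmentation. Direct proofs for the Hungarian method [12], such as that in Peyré [13, Chap. 1], are the simplest we know. They follow a growing tree through a sequence of dual changes. One checks that the dual stays feasible, that the matching and the tree stay tight, that the parent pointers give an augmenting path, and that the stored slacks stay correct. A recent formal verification of a priority queue version reports eight invariants for the path search [1].

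We replace the search by a reduction to a smaller matrix. There is no tree to maintain, and a single inequality justifies restoring the deleted column. Section I contains the whole argument and by itself solves AP in $O(n^3)$ operations. Section II checks that it applies to the algorithm of Hung and Rom as published, whatever choices that algorithm makes.

## I. RECURSIVE STRUCTURE OF THE ASSIGNMENT PROBLEM

A *row* is a real vector indexed by the columns. A *placement* puts each row in one column. A column may hold several rows, and is *occupied* if it holds at least one. A row is *at a minimum* if its entry in the column where it is placed is its least entry. Adding a constant to the row does not affect this property.

**REMARK 1.** *Suppose a placement has one row in each column and, for some vector $v$, every row of the matrix $(c_{ij}-v_j)$ is at a minimum. Then the placement solves AP.*

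Indeed, every feasible $x$ satisfies

$$\sum_{i,j}c_{ij}x_{ij}=\sum_{i,j}(c_{ij}-v_j)x_{ij}+\sum_jv_j\ \ge\ \sum_i\min_j\,(c_{ij}-v_j)+\sum_jv_j, \tag{3}$$

and the placement gives equality. This is the criterion used by Dinic and Kronrod [5].

Now suppose we are given a placement, an empty column $t$, and one further row $f$ that has not been placed. The following procedure makes room for $f$ and computes a vector $d$ of column discounts.

**INSERT($f$).** If no column is occupied, set $d=f$ and place $f$ in $t$. Otherwise:

- *Fold.* Choose an occupied column $j$ with $f_j$ least, and set $d_j=f_j$. Add a constant to each row placed in $j$ so that its $j$th entry becomes $f_j$. Let $G$ consist of these rows and $f$, and let $g$ be their entrywise minimum.
- *Recur.* Delete column $j$ and the rows of $G$, and call INSERT($g$). This determines the rest of $d$ and places $g$ in some column $l$.
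- *Unfold.* Give the place of $g$ to a member $y$ of $G$ with $y_l=g_l$. Place the other members of $G$ in $j$.

Below, "occupied" refers to the placement at the start of the call.

**THEOREM 1.** *If every placed row is at a minimum, then after INSERT($f$):*

*(a) column $t$ holds one row, and every other column holds as many as before;*

*(b) for every row $y$, the vector $y-d$ is least at the new column of $y$, and also at its old column if it had one;*

*(c) the least entry of $f-d$ is $0$, and $d_h\ge\min\{f_s: s\text{ occupied}\}$ for every occupied $h$.*

*With at most $n$ rows and $n$ columns, the procedure takes $O(n^2)$ operations.*

*Proof.* Use induction on the number of occupied columns. If there is none, then $f$ is the only row and $f-d=0$, so (a)–(c) hold. Otherwise they hold for the call INSERT($g$). Part (a) follows, since $l$ exchanges one row for another and $j$ gets back $|G|-1$ rows.

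Let $y\in G$. Then $y-d\ge g-d\ge0$ outside column $j$, and $y_j-d_j=0$. The member sent to $l$ also has $y_l-d_l=g_l-d_l=0$, by (b) and (c) for $g$. This proves (b) for the members of $G$, and the first half of (c).

On the occupied columns, no member of $G$ has an entry below $f_j$. For $f$ this is the choice of $j$, and the other members were at a minimum in $j$. The same is therefore true of $g$, and (c) for $g$ gives

$$d_h\ge f_j=d_j\quad\text{for every occupied }h. \tag{4}$$

This is the second half of (c). If $y\notin G$ has old column $h$, then $y_h\le y_j$, so $y_h-d_h\le y_j-d_j$ by (4). Restoring column $j$ thus leaves the least entry of $y-d$ unchanged, and (b) holds for $y$.

Apart from its recursive call, each call takes $O(n|G|)$ operations, a column being deleted by marking it. There are at most $n$ calls, and each initially placed row belongs to just one $G$. The sizes $|G|$ therefore sum to at most $2n$. ∎

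This already solves AP. Place every row at a minimum. While some column $t$ is empty, lift a row out of a column holding at least two, insert it, and subtract $d$ from every row. After at most $n-1$ insertions, Remark 1 applies.

## II. THE RELAXATION ALGORITHM

### 1. Relaxed Problem

Suppose a placement has $b_j$ rows in column $j$. Its relaxed problem is AP with the right side of (1) replaced by $b_j$. Remark 1 holds for this problem as well, with $\sum_jb_jv_j$ in place of $\sum_jv_j$ in (3). Following [8], write $J_0$ for the set of empty columns and $J_2$ for the set of columns with $b_j\ge2$.

### 2. Algorithm

We restate the algorithm of [8, Section II.2], writing $v'$ for the column values computed in the current cycle.

**Step 0.** Set $v=0$ and place each row in a column of least cost. Repeat Steps 1 and 2 while $J_0\ne\emptyset$.

**Step 1.** Choose a root $r\in J_2$ and give it the value $v'_r=0$. Whenever a column $j$ receives its value, each row $i$ placed in it receives $u_i=c_{ij}-v'_j$. For the columns $l$ still without a value, maintain the running minimum

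$$k_l=\min\{c_{il}-u_i:\ \text{row } i\text{ has received its value}\}.$$

While some occupied column has no value, choose such a column $l$ with $k_l-v_l$ least. Set $v'_l=k_l$, and record a row $\rho(l)$ attaining $k_l$.

**Step 2.** Choose $t\in J_0$, set $v'_t=k_t$, and record a row $\rho(t)$ attaining $k_t$. Move $\rho(t)$ to $t$. If it came from $j$, move $\rho(j)$ to $j$, and so on. Stop after a row has left some column of $J_2$, at the latest $r$. Replace $v$ by $v'$.

For convenience we set $v'_l=k_l$ on the other empty columns too. This does not affect the run, since the old value of an empty column is never read.

### 3. Example

Take the rows $A=(0,2,7)$, $B=(0,4,6)$ and $C=(3,0,1)$. Step 0 places $A$ and $B$ in Column 1 and $C$ in Column 2. Lift out $A$ and insert it with $t=3$.

| Row inserted | Column chosen | Row found there, after shifting | Discount |
|---|---|---|---|
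| $A=(0,2,7)$ | 1 | $B=(0,4,6)$ | $d_1=0$ |
| $g=(\cdot,2,6)$ | 2 | $C+2=(\cdot,2,3)$ | $d_2=2$ |
| $g'=(\cdot,\cdot,3)$ | none occupied | | $d_3=3$ |

The last call places $g'$ in Column 3. Unfolding $g'$ puts $C$ in 3 and $g$ in 2. Unfolding $g$ puts $A$ in 2 and $B$ in 1, for an optimal cost of 3. Steps 1 and 2 give the same assignment, with $v'=(0,2,3)$, $\rho(3)=C$ and $\rho(2)=A$.

### 4. Proof of Algorithm

Suppose every row of $(c_{il}-v_l)$ is at a minimum when a cycle begins, as is true after Step 0. Lift any row $i_0$ of this matrix out of $r$ and insert it, shifted so that $f_l=c_{i_0l}-u_{i_0}-v_l$. We check that the choices in INSERT can be made so that:

a. folding is Step 1, with $d=v'-v$;

b. unfolding is Step 2, continued as far as $r$.

For (a), column $r$ is still occupied and $f$ is least there. The first call may thus choose $r$, and it sets $d_r=-v_r=v'_r-v_r$. Whenever a call sets $d_j=v'_j-v_j$, it shifts each row $i$ in column $j$ to $(c_{il}-u_i-v_l)_l$. Since $g$ is the minimum of all the rows shifted so far, $g=k-v$ on the remaining columns. The next call therefore chooses its column $l$ by the rule of Step 1 and sets $d_l=k_l-v_l=v'_l-v_l$. The last call gives the same formula on the empty columns.

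For (b), let a folded row placed in column $l$ pass its place to the member that is, or has absorbed, row $\rho(l)$. This is allowed because $\rho(l)$ supplied its $l$th entry. The last folded row is placed in $t$, so $\rho(t)$ ends in $t$. If $\rho(t)$ leaves a column $j\ne r$, the row $f$ of the call that chose $j$ is placed in $j$, so $\rho(j)$ ends in $j$. This continues until a row leaves $r$, and no other row moves.

Consequently, wherever Step 2 stops, each row is either in its old column or in the column that INSERT gives it. By Theorem 1(b), every row of $(c_{il}-v'_l)$ is at a minimum. Column $t$ is now occupied, and no column has been emptied, since the only one whose count falls is in $J_2$. Hence there are at most $n-1$ cycles. Each costs $O(n^2)$ operations by Theorem 1, and Remark 1 gives the following.

**THEOREM 2** (Hung and Rom). *For any real $n\times n$ cost matrix and any choices in Steps 0–2, each cycle ends with an optimal solution of its relaxed problem. The algorithm solves AP in at most $n-1$ cycles and $O(n^3)$ additions, subtractions and comparisons.*

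The extension stated in [8] has $m\le n$ columns with positive integer demands $b_j$ summing to $n$. Replace column $j$ by $b_j$ copies to obtain an $n\times n$ instance of AP. Feasible solutions pass between the two problems at equal cost, by adding over the copies or dividing equally among them. The algorithm therefore solves this problem in $O(n^3)$ operations too.

## III. COMPUTATIONAL CONSIDERATIONS

The proof did not use bases, but the algorithm does compute them. The assertions about them in [8] now follow as consequences.

1. *Step 1 produces an optimal alternating path basis.* The placed cells and the cells $(\rho(l),l)$, for occupied $l\ne r$, form a tree rooted at $r$, because each such $l$ is joined to a row valued earlier. In this tree each row is a child of the column holding it, which is what defines an alternating path basis. By construction, $u_i+v'_j=c_{ij}$ on the tree. Theorem 1(b), applied to the old columns, gives $u_i+v'_j\le c_{ij}$ everywhere, so the basis is optimal.

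2. *One more pass through Step 1, from any root, gives an optimal basis for AP.* Append a duplicate of the root's row, placed in the root, and an empty column with sufficiently large costs. The original columns are treated as before, and the first comment applies.

3. *Among the alternating path bases with a given root at an optimal assignment, one that minimizes every $v_j$, with $v_r=0$, is optimal* [8, Theorem 1]. Any optimal assignment gives equality in (3) for the final $v$, so its rows are at minima. The second comment thus provides an optimal basis $T$ for it. Let $T'$ be any basis in the family, and suppose column $j$ is a child of row $i$, which is placed in $h$. Then
$$v_j(T')-v_h(T')=c_{ij}-c_{ih}\ge v_j(T)-v_h(T).$$
Summing from the root gives $v(T')\ge v(T)$. A minimizing basis therefore has the same dual solution as $T$.

## IV. CONCLUDING REMARKS

What has been simplified is the proof. The arithmetic is that of Hung and Rom, and the cubic bound for AP goes back to Dinic and Kronrod [5]. The folded row corresponds to Dijkstra's temporary labels, and (4) to the fact that his labels become permanent in nondecreasing order. The gain comes from regarding the label vector as an ordinary row of a smaller problem. Dual feasibility, tightness and augmentation are then settled together by one induction hypothesis.

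Folding also has precedents. For unweighted matching, Karp and Sipser [10] delete a vertex of degree two and merge its neighbors. Koana et al. [11] study weighted reductions at vertices of low degree. The pattern of shifting costs, contracting, recurring and expanding is that of Edmonds' branching algorithm [6]. In our setting the deleted column is available to every row, and (4) shows that the rows outside $G$ have no use for it. We know of no earlier proof of the cubic bound in this form.

## REFERENCES

1. M. ABDULAZIZ, T. AMMER AND C. MADLENER, "Formal Primal-Dual Algorithm Analysis," arXiv:2604.20807 (2026).
2. M. AKGÜL, "The Linear Assignment Problem," in *Combinatorial Optimization: New Frontiers in Theory and Practice*, NATO ASI Series F **82,** 85–122, Springer, 1992.
3. R. S. BARR, F. GLOVER AND D. KLINGMAN, "The Alternating Basis Algorithm for Assignment Problems," *Math. Prog.* **13,** 1–13 (1977).
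4. E. W. DIJKSTRA, "A Note on Two Problems in Connexion with Graphs," *Numerische Mathematik* **1,** 269–271 (1959).
5. E. A. DINIC AND M. A. KRONROD, "An Algorithm for the Solution of the Assignment Problem," *Soviet Math. Dokl.* **10,** 1324–1326 (1969).
6. J. EDMONDS, "Optimum Branchings," *J. Res. Nat. Bur. Standards* **71B,** 233–240 (1967).
7. J. EDMONDS AND R. M. KARP, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *J. Assoc. Comput. Mach.* **19,** 248–264 (1972).
8. M. S. HUNG AND W. O. ROM, "Solving the Assignment Problem by Relaxation," *Opns. Res.* **28,** 969–982 (1980).
9. R. JONKER AND A. VOLGENANT, "A Shortest Augmenting Path Algorithm for Dense and Sparse Linear Assignment Problems," *Computing* **38,** 325–340 (1987).
10. R. M. KARP AND M. SIPSER, "Maximum Matchings in Sparse Random Graphs," *Proc. 22nd IEEE Symp. on Foundations of Computer Science*, 364–375 (1981).
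11. T. KOANA, V. KORENWEIN, A. NICHTERLEIN, R. NIEDERMEIER AND P. ZSCHOCHE, "Data Reduction for Maximum Matching on Real-World Graphs: Theory and Experiments," arXiv:1806.09683 (2018).
12. H. W. KUHN, "The Hungarian Method for the Assignment Problem," *Naval Res. Log. Quart.* **2,** 83–97 (1955).
13. G. PEYRÉ, *Optimal Transport for Machine Learners*, arXiv:2505.06589 (2025).
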